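# Uniform and Almost Everywhere Approximation Using Incremental Feedforward Networks With Random Hidden Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Chen, and Siew grow a single-hidden-layer feedforward network by drawing hidden nodes at random, giving each new node its least-squares output weight, and never changing that weight. Their universal approximation theorem asserts convergence in $L^2$. This paper proves that the same rule converges in much stronger senses when the activation is piecewise analytic with at least one break and the sampling density is suitably smooth. In every dimension and for every square-integrable target, with probability one the networks converge almost everywhere in the interior of the input set. If the activation is also continuous, as the rectified linear unit (ReLU) is, they converge at every interior Lebesgue point, and uniformly on compact subsets of the interior for every continuous target. Derivatives converge up to the order that the activation allows. A restriction on the activation is unavoidable: uniform convergence fails for threshold nodes, and for additive sine, Gaussian, and error-function nodes there is a continuous target whose networks are almost surely unbounded.**

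***Index Terms*—Almost everywhere convergence, incremental extreme learning machine, Kaczmarz algorithm, random hidden nodes, uniform convergence, universal approximation.**

## I. Introduction

A single-hidden-layer feedforward network (SLFN) is cheap to train when its hidden nodes are random, since only the output weights remain to be found. With $n$ hidden nodes its output is

$$f_n(x)=\sum_{k=1}^n\beta_kg_{\theta_k}(x),\qquad \theta_k=(a_k,b_k),\tag{1}$$

where $g_\theta(x)=g(a\cdot x+b)$ for additive nodes and $g_\theta(x)=g(|x-a|/b)$ for radial basis function (RBF) nodes.

Let $f$ be a target on a compact set $X\subset\mathbf R^d$, and put $f_0=0$ and $e_n=f-f_n$. Huang, Chen, and Siew [1] draw the $\theta_n$ at random and fix each output weight once, by

$$\beta_n=\langle e_{n-1},g_{\theta_n}\rangle/\|g_{\theta_n}\|^2,\tag{2}$$

with the inner product and norm of $L^2(X)$. Their main theorem asserts that $\|e_n\|\to0$ with probability one. The classical theorems of Hornik [2] and Leshno *et al.* [3] give more, namely uniform approximation on compact sets, but all parameters are then adjustable.

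Rule (2) is the Kaczmarz iteration, whose convergence in Hilbert space was studied by Kwapień and Mycielski [4]. Berthier, Bach, and Gaillard [5] obtained nearly sharp mean-square rates in a scale of Hilbert norms, under regularity assumptions on both the target and the sampled vectors. Dereziński and Dong [6] recently proved the optimal $O(1/n)$ bound without such assumptions, in a norm weaker than that of $L^2(X)$. Rahimi and Recht [7] and Gonon [8] proved uniform bounds for networks with random nodes. In those works the target has an integral representation, and all output weights are chosen anew for each $n$.

These results leave open whether the networks built by (2) converge pointwise or uniformly for a general continuous target. A step of (2) can increase the maximum error, and no weight is ever revised.

This paper proves almost everywhere and locally uniform convergence for rule (2) itself, for a class of nonsmooth activations and sampling densities. It also proves that the uniform statement cannot extend to all the activations allowed in [1]. To our knowledge, neither mode of convergence was previously established for this rule and general targets.

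Section II contains the main theorem. Section III gives sampling procedures that meet its hypotheses. Section IV bounds the uniform error and treats activations for which uniform convergence fails. Section V discusses what remains open.

## II. Uniform and Pointwise Approximation Capability of SLFNs With Random Nodes

Throughout, $X\subset\{|x|\le R_0\}$ is compact with nonempty interior $X^\circ$, and functions on $X$ are extended by zero. The parameters $\theta_n$ are independent with a common density $\rho$. Put $u_\theta=g_\theta/\|g_\theta\|$. If $\|g_\theta\|=0$, both $u_\theta$ and the output weight are taken to be zero.

*Definition II.1:* An activation $g$ of at most polynomial growth has a *break of order* $\ell$ in the following cases.

- *Additive nodes.* There is a finite nonempty set of break points $z_i$. On each complementary interval, $g$ agrees with a function that is real analytic near the closure of that interval. At each $z_i$, either $g$ or one of its derivatives jumps, and $\ell\ge0$ is the lowest order at which any jump occurs. If $\ell\ge1$, $g$ is taken to be continuous. We set $r=d+2\ell+1$.
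- *RBF nodes.* On $[0,\infty)$, $g$ agrees with a function that is real analytic near $[0,\infty)$, and $\ell$ is the least odd integer with $g^{(\ell)}(0+)\ne0$. We set $r=2(d+\ell)$.

Threshold nodes have $\ell=0$. ReLU, leaky ReLU, $|t|$, the clipped linear function, and the RBF profile $e^{-t}$ have $\ell=1$. The sigmoidal function $t/(1+|t|)$ has $\ell=2$. In all cases $r>d$.

*Definition II.2:* Let $\rho$ have compact support $\Theta$. For RBF nodes, $\rho$ is *admissible* if $\rho\in C_c^\infty(\mathbf R^d\times(0,\infty))$ and $\rho>0$ on $\{|a|\le R_0\}\times\{b_0\}$ for some $b_0$. For additive nodes, $\rho$ is *admissible* if the following hold.

- **(C1)** If $(0,b)\in\Theta$, then $b$ is neither a break point nor an isolated zero of $g$.
- **(C2)** The function $w(\theta)=\rho(\theta)/\|g_\theta\|^2$ is $C^\infty$ on the open set $\Omega$ of parameters with $a\ne0$ for which some hyperplane $a\cdot x+b=z_i$ meets $X^\circ$.
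- **(C3)** For some $s_0>0$, $\rho(\theta)>0$ at every $\theta$ with $\|g_\theta\|\ne0$ in a neighborhood of the cylinder $\{|a|=s_0,\ |b|\le s_0R_0+\max_i|z_i|\}$.

*Remark 1:* These conditions do not involve the target. Section III shows that admissible densities always exist, and that ReLU nodes with standard Gaussian parameters on a ball are covered.

Define the mean update operator and its complement by

$$Kv=\mathbb E\big[\langle v,u_\theta\rangle u_\theta\big],\qquad S=I-K.$$

Both are self-adjoint and lie between $0$ and $I$. Put

$$\alpha_k=\langle e_{k-1},u_{\theta_k}\rangle,\qquad D_k=\alpha_ku_{\theta_k}-Ke_{k-1}.$$

The $D_k$ are martingale differences. Rule (2) gives $\|e_k\|^2=\|e_{k-1}\|^2-\alpha_k^2$ and

$$e_k=Se_{k-1}-D_k,\qquad \sum_{k>m}\alpha_k^2\le\|e_m\|^2\le\|f\|^2.\tag{3}$$

We regard $X$ as a subset of a large flat torus $\mathbb T$. The Bessel potential space $H^{s,p}$ on $\mathbb T$ is isometric to $L^p$, and it embeds in $C^j$ when $s-j>d/p$. We write $\Psi^m$ for the pseudodifferential operators on $\mathbb T$ with symbols in $S^m_{1,0}$. An operator is *classical* if its symbol has an expansion in homogeneous terms. An operator on $L^2(X)$ is *smoothing on* a ball $B$ if it is bounded into $C^N(B)$ for every $N$. Constants $C$ never depend on time indices.

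### A. Necessary Lemmas

The first three lemmas are quoted from the literature.

*Lemma II.1 ([9, Ch. VI]):* An operator in $\Psi^m$ maps $H^{s,p}$ boundedly into $H^{s-m,p}$ for $1<p<\infty$. Its kernel is smooth off the diagonal. The kernel is bounded there by $C|x-y|^{-d-m}$ if $m>-d$, and it is continuous everywhere if $m<-d$. All these bounds are uniform over bounded subsets of $\Psi^m$.

*Lemma II.2 ([10], [11], [12, Ch. XII]):* Let $A_0$ be a classical elliptic self-adjoint operator of order $-r<0$ on $\mathbb T$ whose eigenvalues are all positive. Then $P=A_0^{-1/r}$ is classical and elliptic of order one. If a family of smooth functions $m$ satisfies $|m^{(j)}(\tau)|\le C_j(1+|\tau|)^{N-j}$ for all $j$, with common constants, then the operators $m(P)$ form a bounded subset of $\Psi^N$.

The statement for families follows from that for a single $m$ by the closed graph theorem.

*Lemma II.3 ([13]):* Let $2\le p<\infty$. Square-integrable martingale differences $Y_k$ with values in an $L^p$ space satisfy

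$$\mathbb E\Big\|\sum_{k\le n}Y_k\Big\|_{L^p}^2\le C_p\sum_{k\le n}\mathbb E\|Y_k\|_{L^p}^2.$$

The next lemma is the known $L^2$ statement (compare [1], [4], [5]). We include a proof because the one in [1] treats a bounded subset of $L^2$ as relatively compact.

*Lemma II.4:* If $K$ is injective, then $\|e_n\|\to0$ almost surely for every $f\in L^2(X)$.

*Proof:* By (3),

$$e_n=S^nf-\sum_{k=1}^nS^{n-k}D_k.\tag{4}$$

Orthogonality of martingale differences gives

$$\mathbb E\|e_n\|^2\le\|S^nf\|^2+\mathbb E\sum_{k\le n}\alpha_k^2\|S^{n-k}u_{\theta_k}\|^2.$$

By the spectral theorem, $S^n\to0$ strongly. Since $\sum\alpha_k^2\le\|f\|^2$, the right side tends to zero by dominated convergence. As $\|e_n\|$ is nonincreasing, the claim follows. ∎

*Lemma II.5:* Let $g$ have a break of order $\ell$, let $\rho$ be admissible, and let $B$ be an open ball with $\bar B\subset X^\circ$.

1. $K$ is injective.
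2. For $\zeta\in C_c^\infty(B)$, the functions $\zeta u_\theta$, $\theta\in\Theta$, are bounded in $W^{\ell,\infty}$ and in $H^{1/4,2}$.
3. There is a classical operator $A\in\Psi^{-r}$, with real symmetric kernel and with positive principal symbol over $B$, such that $K-A$ is smoothing on $B$.

*Proof:* a) *Additive nodes.*

a.1) Suppose that $Kv=0$. Then $\Gamma(\theta)=\langle v,g_\theta\rangle$ vanishes for $\rho$-almost every $\theta$. By continuity it vanishes near the cylinder in (C3).

The function $\Gamma(a,\cdot)$ is analytic for $|b|>|a|R_0+\max|z_i|$. It therefore vanishes on all of $\mathbf R$ whenever $|a|$ is close to $s_0$. Taking the Fourier transform in $b$ gives $\hat g(\tau)\hat v(-\tau a)=0$. Since $g$ is not a polynomial, the support of $\hat g$ contains some $\tau_0\ne0$. Hence the entire function $\hat v$ vanishes on an open shell in $\mathbf R^d$, and $v=0$.

a.2) If the interval $a\cdot\bar B+b$ misses the support of $g$, then $u_\theta=0$ on $B$. The remaining $\theta\in\Theta$ form a compact set. On it $\|g_\theta\|$ is continuous and positive: for $a\ne0$ this follows from $\bar B\subset X^\circ$, and for $a=0$ from (C1). So $\|g_\theta\|$ is bounded below on this set, which gives the $W^{\ell,\infty}$ bound.

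Also, $F=\zeta u_\theta$ is uniformly bounded, and it has uniformly bounded gradient off a fixed number of hyperplanes. Thus $\int|F(x+y)-F(x)|^2dx\le C|y|$, which gives the $H^{1/4,2}$ bound.

a.3) By (C1), the parameters in $\Theta$ with a break hyperplane meeting $\bar B$ form a compact subset of $\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near that set. Put $w_0=\chi w$. Then

$$Kv=\int w_0\,\langle v,g_\theta\rangle g_\theta\,d\theta+\int(1-\chi)\rho\,\langle v,u_\theta\rangle u_\theta\,d\theta.\tag{5}$$

By a.2), the nodes in the second integral are bounded in every $C^N(B)$, so that integral is smoothing on $B$. The first integral has the kernel

$$k(x,y)=\int w_0(a,b)\,g(a\cdot x+b)\,g(a\cdot y+b)\,da\,db.$$

We define $A$ by this kernel, multiplied in each variable by the same smooth cutoff equal to one near $X$.

Only bounded arguments of $g$ occur. We may therefore split $g$ into a $C_c^\infty$ part and pieces supported in small disjoint closed intervals about the $z_i$, and expand $k$ accordingly. Three observations dispose of most terms.

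- A term containing the smooth part is smooth. To see this, take the argument of the other factor as an integration variable in place of $b$.
- Every term is smooth for $x\ne y$, because $a\cdot x+b$ and $a\cdot y+b$ can then both be taken as integration variables.
- A term involving two different break points vanishes near $x=y$.

It remains to treat the term $k_i$ in which both factors are the piece $G(\cdot-z_i)$ at $z_i$. Substituting $t=a\cdot y+b-z_i$ and using Plancherel's formula,

$$k_i(x,y)=\frac1{2\pi}\iint e^{\mathrm i\tau a\cdot(x-y)}\,\hat G(\tau)\,Q(y,a,\tau)\,d\tau\,da,$$

where

$$Q(y,a,\tau)=\int w_0(a,z_i+t-a\cdot y)\,G(t)\,e^{\mathrm i\tau t}\,dt.$$

Repeated integration by parts on each side of $t=0$ shows that $\hat GQ$ is a classical symbol in $\tau$, depending smoothly on $(y,a)$. Its leading term is $\delta_i^2\,w_0(a,z_i-a\cdot y)\,\tau^{-2\ell-2}$, where $\delta_i$ is the jump of $g^{(\ell)}$ at $z_i$.

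Bounded values of $\tau$ contribute a smooth kernel. In the rest of the integral, substitute $\xi=\tau a$ and then $\tau=|\xi|/s$. Here $|s|=|a|$ stays in a compact subset of $(0,\infty)$. Up to a smooth kernel, this writes $k_i$ as $(2\pi)^{-d}\int e^{\mathrm i\xi\cdot(x-y)}\sigma_i(y,\xi)\,d\xi$ with a classical symbol $\sigma_i$. With $\omega=\xi/|\xi|$, the principal symbol of $A$ near $X$ is

$$(2\pi)^{d-1}|\xi|^{-(d+2\ell+1)}\sum_i\delta_i^2\int_{\mathbf R}|s|^{d+2\ell}\,w_0(s\omega,z_i-s\omega\cdot y)\,ds.\tag{6}$$

For $y\in B$, each integrand is nonnegative, and it is positive near $s=s_0$ by (C3). Since some $\delta_i\ne0$, the symbol (6) is positive.

b) *RBF nodes.* Write $G(x)=g(|x|)$. Separating the even and odd Taylor terms of $g$ at zero gives $G=G_0+|x|^\ell G_1$. Here $G_0$ and $G_1$ are smooth and radial, $G_1$ has compact support, and $G_1(0)\ne0$. The zero set of $G$ is null, so $\|g_\theta\|$ is bounded below on $\Theta$. This proves 2).

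Suppose that $Kv=0$. For $b$ near $b_0$, the convolution $v*G(\cdot/b)$ vanishes near $\{|a|\le R_0\}$ and is analytic outside that ball. It therefore vanishes identically. The support of $\hat G$ contains a sphere of positive radius, because $G$ is radial and not a polynomial. Varying $b$ shows that $\hat v$ vanishes on an open shell, which proves 1).

For $a\in X^\circ$, the function $\|g_\theta\|^2$ is smooth in $\theta$. Indeed, split its integral with a cutoff supported in $X^\circ$ and equal to one near $a$, and substitute $x=a+by$ in the inner part. Hence (5) holds with a cutoff $\chi(a)\in C_c^\infty(X^\circ)$ equal to one near $\bar B$ and with smooth $w_0=\chi\rho/\|g_\theta\|^2$. The second integral in (5) is again smoothing on $B$.

Truncate $G$ smoothly and radially outside the range that occurs. As $\ell$ is odd, convolution with $G(\cdot/b)$ is a classical operator $L_b$ with principal symbol $c\,b^{-\ell}|\xi|^{-d-\ell}$, where $c\ne0$ is real. The first integral in (5) is the operator $\int L_b\,w_0(\cdot,b)\,L_b\,db$. Its principal symbol is

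$$c^2|\xi|^{-2(d+\ell)}\int b^{-2\ell}w_0(x,b)\,db,$$

which is positive for $x\in B$. Cutting off as in a.3) proves 3). ∎

The next lemma replaces $S^t$ near an interior point by an operator whose kernel we can estimate. Put $h_t=(1+t)^{-1/r}$ for integers $t\ge0$.

*Lemma II.6:* In the setting of Lemma II.5, let $B'$ be a smaller concentric ball. There are $\zeta\in C_c^\infty(B)$, equal to one on $B'$, and $A_0\in\Psi^{-r}$ such that

$$U_t=(I-A_0)^t\qquad\text{and}\qquad Rv=A_0(\zeta v)-\zeta Kv$$

have the following properties.

1. For each real $N\ge0$, the operators $h_t^{-N}U_t$ are bounded in $\Psi^N$.
2. The operator $I-U_t$ has a continuous kernel $\Phi_t$, and
$$|\Phi_t(x,y)|\le Ch_t^{-d}\,\psi(|x-y|/h_t),\qquad\psi(s)=\min\{s^{1/2-d},s^{-d-1}\}.\tag{7}$$
3. For every $j$, $\|U_tRv\|_{C^j(B')}\le C_j(1+t)^{-2}\|v\|$.

*Proof:* Take a concentric ball $B_1$ strictly between $B'$ and $B$, and take $0\le\zeta\le1$ equal to one near $\bar B_1$. The operator

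$$A_1=\zeta A\zeta+(1-\zeta)(1-\Delta)^{-r/2}(1-\zeta)$$

is compact, self-adjoint, and classical, and its principal symbol is positive everywhere. By Gårding's inequality, its quadratic form is positive on the functions orthogonal to finitely many Fourier modes. Thus only finitely many eigenvalues, counted with multiplicity, lie outside $(0,1/2]$. Their eigenfunctions are smooth. Changing these eigenvalues to $1/2$ gives an operator $A_0$ that differs from $A_1$ by a smooth kernel.

Let $P=A_0^{-1/r}$. Choose a smooth function $\eta$ that vanishes near $(-\infty,1]$ and equals one on $[2^{1/r},\infty)$. Put $m_t(\tau)=\eta(\tau)(1-\tau^{-r})^t$, so that $U_t=m_t(P)$ and $I-U_t=(\eta-m_t)(P)$. For $\tau\ge1$ and $y=t\tau^{-r}$, differentiation gives

$$|m_t^{(j)}(\tau)|\le C_j\tau^{-j}(1+y)^je^{-y}\le C_{j,N}\,\tau^{-j}(h_t\tau)^N,$$

$$|(\eta-m_t)^{(j)}(\tau)|\le C_j\tau^{-j}\min\{1,y\}\le C_j\tau^{-j}(h_t\tau)^{-1/2}.$$

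Lemma II.2 now gives 1). It also shows that $h_t^{1/2}(I-U_t)$ is bounded in $\Psi^{-1/2}$. Applying Lemma II.1 to this family and to $h_t^{-1}U_t$ gives the two bounds in (7). The kernel is continuous because $I-U_t$ has order $-r<-d$.

On $B_1$ we have

$$Rv=(A-K)v-A\big((1-\zeta^2)v\big)+(A_0-A_1)(\zeta v),$$

and each of these three terms is smoothing on $B_1$. Take $\zeta'\in C_c^\infty(B_1)$ equal to one near $\bar B'$. Then $\zeta'Rv$ is $O(\|v\|)$ in every $C^N$. The function $(1-\zeta')Rv$ is $O(\|v\|)$ in $L^2$ and is supported away from $\bar B'$. Applying 1) with $N=2r$ and Lemma II.1 to both parts proves 3). ∎

### B. Uniform and Pointwise Approximation Using SLFNs With Random Nodes

*Theorem II.1:* Let $g$ have a break of order $\ell$, and let the additive or RBF nodes be drawn independently from an admissible density. Let $f\in L^2(X)$, and let the output weights be given by (2). Each of the following holds with probability one.

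1. $f_n\to f$ in $L^2(X)$ and almost everywhere in $X^\circ$.
2. If $\ell\ge1$, then $f_n(x)\to f(x)$ at all Lebesgue points $x\in X^\circ$ of $f$ simultaneously.
3. If $f$ is $C^j$ on an open set $O\subset X^\circ$ and $0\le j<\ell$, then $f_n$ and its derivatives up to order $j$ converge to those of $f$, uniformly on compact subsets of $O$.

In particular, if $g$ and $f$ are continuous, then with probability one

$$\lim_{n\to\infty}\ \max_{x\in X_0}|f(x)-f_n(x)|=0\qquad\text{for every compact }X_0\subset X^\circ.$$

*Proof:* We split the network into a local average of $f$, a martingale term, and a remainder, and treat the three parts in turn.

Convergence in $L^2$ follows from Lemmas II.4 and II.5. Countably many balls $B'$ as in Lemma II.6 cover $X^\circ$, so it suffices to work on one of them. For 3) we use balls with $\bar B\subset O$.

a) *Decomposition.* By (3),

$$\zeta e_k=(I-A_0)(\zeta e_{k-1})+Re_{k-1}-\zeta D_k.$$

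Iterating this identity and subtracting from $\zeta f$ gives

$$\zeta f_n=(I-U_n)(\zeta f)+M_n-V_n,\tag{8}$$

where

$$M_n=\sum_{k=1}^nU_{n-k}(\zeta D_k),\qquad V_n=\sum_{k=1}^nU_{n-k}Re_{k-1}.$$

Identity (8) holds almost everywhere. If $\ell\ge1$, it holds at every point of $B'$, since all its terms are continuous there.

b) *The remainder.* By Lemma II.6,

$$\|V_n\|_{C^j(B')}\le C_j\sum_{k=1}^n(1+n-k)^{-2}\|e_{k-1}\|.\tag{9}$$

This tends to zero almost surely, because $\|e_k\|\to0$.

c) *The local average.* For $F\in L^2(\mathbb T)$,

$$U_nF(x)=F(x)\,(U_n1)(x)-\int\Phi_n(x,y)\big(F(y)-F(x)\big)\,dy.\tag{10}$$

Lemma II.6 gives $\|U_n1\|_\infty\le Ch_n$. The majorant $\psi(|x|)$ in (7) is radially decreasing and integrable. By the theorem on approximate identities [14, Ch. I, §1], $U_nF(x)\to0$ at every Lebesgue point of $F$, and the convergence is uniform if $F$ is continuous.

If $F\in C^j$ and $1\le|\nu|\le j$, write

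$$\partial^\nu U_nF=U_n\partial^\nu F+[\partial^\nu,U_n]F.$$

The first term tends to zero uniformly. The operators $h_n^{-1/2}[\partial^\nu,U_n]$ are bounded in $\Psi^{|\nu|-1/2}$. So the second term is $O(h_n^{1/2})$ in $H^{1/2,p}$, and hence uniformly if we take $p>2d$. Thus $(I-U_n)(\zeta f)\to\zeta f$ in each of the required senses.

d) *The martingale term.* For fixed $n$, $M_n$ is a sum of martingale differences, but the sequence $(M_n)$ is not a martingale. We therefore regard the whole sequence as one vector. Define

$$J_kF=\big(\mathbf 1_{n\ge k}\,U_{n-k}F\big)_{n\ge1}.$$

The vectors $J_k(\zeta D_k)$ are martingale differences. The first $m$ coordinates of $\sum_{k\le m}J_k(\zeta D_k)$ are $M_1,\dots,M_m$.

d.1) Suppose that $\ell\ge1$, and take $p=4r$. Lemmas II.1 and II.6 give

$$\|U_tF\|_{H^{\ell-1/2,p}}\le Ch_t^{1/2}\|F\|_{H^{\ell,p}},\qquad\sum_th_t^{p/2}=\sum_t(1+t)^{-2}<\infty.$$

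Hence the $J_k$ are uniformly bounded from $H^{\ell,p}$ into $Y=l^p(H^{\ell-1/2,p})$, which is isometric to an $L^p$ space. Lemma II.5 and Jensen's inequality give $\mathbb E\|J_k(\zeta D_k)\|_Y^2\le C\,\mathbb E\alpha_k^2$. By Lemma II.3, (3), and monotone convergence,

$$\mathbb E\Big(\sum_{n\ge1}\|M_n\|_{H^{\ell-1/2,p}}^p\Big)^{2/p}\le C\sum_k\mathbb E\alpha_k^2\le C\|f\|^2.\tag{11}$$

Since $p>2d$, it follows that $M_n\to0$ in $C^{\ell-1}$ almost surely. Together with a)–c), this proves the theorem for $\ell\ge1$.

d.2) Suppose that $\ell=0$. For $F\in H^{1/4,2}$ put

$$F^\sharp(x)=|F(x)|+\Big(\int\frac{|F(y)-F(x)|^2}{|x-y|^{d+1/2}}\,dy\Big)^{1/2}.$$

Then $\|F^\sharp\|_{L^2}\le C\|F\|_{H^{1/4,2}}$. By (7),

$$\int\Phi_t(x,y)^2\,|x-y|^{d+1/2}\,dy\le Ch_t^{1/2}.$$

So (10) and the Cauchy–Schwarz inequality give $|U_tF(x)|\le Ch_t^{1/4}F^\sharp(x)$.

With $p=8r$, the $J_k$ are therefore uniformly bounded from $H^{1/4,2}$ into $L^2(\mathbb T;l^p)$. Apply Lemma II.3 in $l^p$ for almost every $x$, integrate over $x$, and use Lemma II.5. This yields

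$$\mathbb E\int\Big(\sum_{n\ge1}|M_n(x)|^p\Big)^{2/p}dx\le C\|f\|^2.$$

Thus, almost surely, $M_n\to0$ almost everywhere. Together with a)–c), this proves 1). ∎

*Remark 2:* The stronger norms in [5] are defined by powers of $K$, and they must be finite for both the target and the nodes. Passing from an $L^2$-Sobolev norm to the uniform norm requires an order above $d/2$. A general continuous target has no such regularity. A ReLU node with an interior break has only orders below $3/2$, which is insufficient for $d\ge3$. Estimate (11) holds in every dimension and involves only $\|f\|$.

*Remark 3:* Several ingredients have precedents. Decomposition (4) is standard in online learning [15]. The smoothing order $d+2\ell+1$ is known for powers of ReLU on the sphere [16]. The calculation of (6) is of the kind used for generalized Radon transforms [17]. The kernel $\Phi_n$ plays the role of Silverman's equivalent kernel for smoothing splines [18].

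## III. Incremental Algorithms With Admissible Random Nodes

### A. Direct Sampling

For RBF nodes, Definition II.2 already describes an ordinary smooth density, for any $X$. For additive nodes, (C2) involves $\|g_\theta\|$. In the following cases this causes no difficulty.

*Corollary III.1:* Let the additive activation $g$ have a break. Suppose that either

1. $g$ has one break point and $X$ is a convex body with $C^\infty$ boundary, such as a ball; or
2. $g^2$ is smooth, as for $|t|$ and the $\pm1$ threshold function, and $X$ is arbitrary.

Then every $C_c^\infty$ density satisfying (C1) and (C3) is admissible. If $g$ is also positively homogeneous, Theorem II.1 holds for standard Gaussian parameters $(a,b)$.

*Proof:* In case 2), $\|g_\theta\|^2$ is smooth by differentiation under the integral. In case 1), a hyperplane through an interior point of $X$ is transversal to $\partial X$. The integrals of $g_\theta^2$ over the two parts of $X$ that it separates are therefore smooth in $\theta\in\Omega$. This gives (C2).

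If $g$ is positively homogeneous, then $u_\theta$ depends only on $\theta/|\theta|$, and $f_n=\sum_{k\le n}\alpha_ku_{\theta_k}$. So the Gaussian law may be replaced by a smooth radial density that is supported in a shell about the origin and is positive on the cylinder in (C3). Such a density satisfies (C1). ∎

### B. Sampling on Arbitrary Input Sets

For any $X$ and any additive activation with a break, a rejection step enforces (C2). It weights nodes by their squared norms, as Strohmer and Vershynin do for the rows of a matrix [19].

**Algorithm 1**

Choose a density $\rho_0\in C_c^\infty(\{a\ne0\})$ that is positive on a cylinder as in (C3). Choose a bound $L$ for $\|g_\theta\|^2$ on its support.

Step 1) **Initialization:** Set $f_0=0$ and $e_0=f$.

Step 2) **Learning step:** For $n=1,2,\dots$:

- a) draw $\theta$ from $\rho_0$ and accept it with probability $\|g_\theta\|^2/L$, repeating until one is accepted, and call it $\theta_n$;
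- b) compute $\beta_n$ from (2);
- c) set $f_n=f_{n-1}+\beta_ng_{\theta_n}$ and $e_n=e_{n-1}-\beta_ng_{\theta_n}$.

The accepted parameters are independent, and their weight $w$ is a constant multiple of $\rho_0$. Their density is therefore admissible.

*Corollary III.2:* Let $g$ be a continuous additive activation with a break, and let $f$ be continuous on an arbitrary compact set $X_0$. Extend $f$ continuously to a ball or box $X$ whose interior contains $X_0$. Then Algorithm 1, run on $X$, converges to $f$ uniformly on $X_0$ with probability one.

*Proof:* Apply Theorem II.1 with $j=0$ and $O=X^\circ$. ∎

## IV. Performance Evaluation in the Uniform Norm

### A. Comparison Between the Uniform Error and the Mean-Square Error

For Hölder targets, any $L^2$ rate up to $n^{-\gamma/r}$ carries over to the uniform norm, with no logarithmic loss.

*Theorem IV.1:* In Theorem II.1, let $\ell\ge1$. Let $f$ be Hölder continuous with exponent $\gamma\in(0,1)$ near a compact set $X_0\subset X^\circ$. Then

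$$\mathbb E\max_{X_0}|e_n|^2\le C\big(n^{-2\gamma/r}+\mathbb E\|e_{\lfloor n/2\rfloor}\|^2\big).$$

*Proof:* Cover $X_0$ by finitely many balls $B'$ for which $\zeta f$ is Hölder continuous, and use (8). Put $m=\lfloor n/2\rfloor$. By (7) and (10), $\|U_n(\zeta f)\|_\infty\le Ch_n^\gamma$. By (9), $|V_n|\le C(\|f\|/n+\|e_m\|)$ on $B'$.

Finally, apply Lemma II.3 in $H^{1-\gamma,p}$ with $p>\max\{2,d/(1-\gamma)\}$, and Lemma II.6 with $N=\gamma$. With (3), this gives

$$\mathbb E\|M_n\|_\infty^2\le C\sum_{k\le n}h_{n-k}^{2\gamma}\,\mathbb E\alpha_k^2\le C\big(h_n^{2\gamma}\|f\|^2+\mathbb E\|e_m\|^2\big).\qquad∎$$

### B. Threshold Networks

*Proposition IV.1:* Let an additive activation have a break, and let $\rho$ be admissible. The networks converge locally uniformly in $X^\circ$, almost surely for every continuous target, if and only if $\ell\ge1$.

*Proof:* Sufficiency is Theorem II.1. Let $\ell=0$. Choose $\theta_*$ on the cylinder in (C3) such that $g_{\theta_*}$ jumps inside $X^\circ$, and choose a continuous $f$ with $\langle f,g_{\theta_*}\rangle\ne0$. With positive probability, $\beta_1\ne0$ and $g_{\theta_1}$ jumps across a hyperplane meeting $X^\circ$.

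The break hyperplanes of the nodes are almost surely distinct. So some point of that hyperplane in $X^\circ$ lies on no other. At this point every $f_n$ has the same nonzero jump, which excludes uniform convergence to $f$ near it. ∎

The same argument, applied to derivatives of order $\ell$, shows that the range $j<\ell$ in Theorem II.1 is optimal for additive nodes.

### C. Networks With Entire Activation Functions

Continuity of $g$ alone is not enough. The next proof uses Fejér's polynomials in the manner of the classical lower bounds for polynomial projections and bases (see Privalov [20]).

*Theorem IV.2:* Let $X$ be the unit ball or $[-1,1]^d$, and let $X_0=\{(t,0,\dots,0):|t|\le1/2\}$. Let $g(t)=\sum c_kt^k$ be an additive activation such that the numbers $m_k=\max\{|c_k|,|c_{k+1}|\}$ are positive and

$$\log m_k\sim-\kappa\,k\log k\qquad\text{for some }\kappa>0.$$

Let $\rho$ be bounded below by a positive constant on some cube, and let it have compact support $\Theta$ on which $\|g_\theta\|>0$. Then there is a continuous $f$ such that, with probability one,

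$$\sup_n\ \max_{X_0}|f_n|=\infty.$$

The hypothesis on $g$ holds for sine and cosine with $\kappa=1$, and for $e^{-t^2}$ and the error function with $\kappa=1/2$.

*Proof:* Put $T_n=I-S^n$ and fix $0<\epsilon<1/4$. Let $q$ be the largest integer with $q^{2\kappa q}\le n$, so that $C^q=n^{o(1)}$ for every constant $C$. For fixed $\lambda>0$, the hypothesis on $g$ has two consequences:

- truncating $g$ at degree $\lfloor\lambda q\rfloor$ causes an error of at most $n^{-\lambda/2+o(1)}$ on bounded intervals;
- $m_k\ge n^{-\lambda/2-o(1)}$ for all $k\le\lambda q$.

a) *Low degrees are reproduced.* Let $v=S^nv_0$ with $\|v_0\|=1$. The spectral theorem gives $\langle Kv,v\rangle\le1/n$. Hence $\Gamma(\theta)=\langle v,g_\theta\rangle$ has $L^2$ norm $O(n^{-1/2})$ on the cube where $\rho$ is bounded below. Its Taylor polynomial of degree $q$ differs from it by at most $n^{-1/2+o(1)}$ on $\Theta$.

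By expansion in Legendre polynomials, the coefficients of a polynomial of degree $q$ are at most $C^q$ times its $L^2$ norm on a fixed cube. So the Taylor coefficients of $\Gamma$ up to degree $q$ are at most $n^{-1/2+o(1)}$, and so is $\max_\Theta|\Gamma|$.

The coefficients of $a_1^k$ and $a_1^kb$, where $a_1$ here denotes the first coordinate of $a$, are $c_k\langle v,x_1^k\rangle$ and $(k+1)c_{k+1}\langle v,x_1^k\rangle$. The Chebyshev polynomial $\chi_k(x)=\cos(k\arccos x_1)$ has coefficients of total absolute value at most $3^k$. Taking the supremum over $v_0$ gives

$$\sup_{\theta\in\Theta}\|S^nu_\theta\|\le n^{-1/2+o(1)},\qquad\max_{k\le(1-\epsilon)q}\|S^n\chi_k\|\le n^{-\epsilon/2+o(1)}.\tag{12}$$

b) *High degrees are absent.* We have $T_nF=\mathbb E[y_\theta u_\theta]$ with $y_\theta=\langle\sum_{j<n}S^jF,u_\theta\rangle$. The spectral theorem gives $\mathbb Ey_\theta^2\le n\|F\|^2$. Truncating the nodes shows that $T_n\chi_k$ is within $n^{-\epsilon/2+o(1)}$ of a polynomial $Q_k$ of degree at most $(1+\epsilon)q$, uniformly on $X$ and in $k$.

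Polynomials of degree at most $2q$ satisfy Nikolskii's inequality $\max_X|Q|\le Cq^d\|Q\|$. Therefore $\max_X|Q_k|\le Cq^d$ for all $k$. Applied to $Q_k-\chi_k$, the same inequality and (12) give

$$\max_{k\le(1-\epsilon)q}\ \max_X|T_n\chi_k-\chi_k|\to0.\tag{13}$$

c) *The means are unbounded.* Take $W\in C_c^\infty(\pi/3,2\pi/3)$ with $W\ge0$ and $\int W=1$. Put $x(\phi)=(\cos\phi,0,\dots,0)$ and

$$\mu_k=\int W(\phi)\cos(k\phi)\,(T_n\chi_k)(x(\phi))\,d\phi.$$

By (13), $\mu_k=1/2+o(1)$ uniformly for $q/2\le k\le(1-\epsilon)q$.

For $k\ge(1+2\epsilon)q$, the trigonometric polynomial $\cos(k\phi)Q_k(x(\phi))$ is bounded by $Cq^d$ and has no frequencies of modulus below $\epsilon q$. The Fourier coefficients of $W$ decay faster than every power. Hence $\mu_k=o(1)$ uniformly for these $k$. It follows that

$$\sum_{2\epsilon q\le j\le q/2}\frac{\mu_{q-j}-\mu_{q+j}}j\ \longrightarrow\ \frac12\log\frac1{4\epsilon}.\tag{14}$$

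The sum in (14) equals $\int W(\phi)(T_nF_\phi)(x(\phi))\,d\phi$, where

$$F_\phi=\sum_j\frac{\cos((q-j)\phi)\,\chi_{q-j}-\cos((q+j)\phi)\,\chi_{q+j}}{j}$$

and $j$ has the same range. Writing $x_1=\cos\vartheta$,

$$F_\phi(x)=\sum_\pm\sin\big(q(\vartheta\pm\phi)\big)\sum_j\frac{\sin(j(\vartheta\pm\phi))}j.$$

The partial sums of $\sum_j\sin(jy)/j$ are uniformly bounded, so $|F_\phi|$ is bounded by an absolute constant. Since $\epsilon$ is arbitrary, (14) shows that the operators $T_n:C(X)\to C(X_0)$ have unbounded norms. By the Banach–Steinhaus theorem, there is a continuous $f$ with $\max_{X_0}|T_nf|\to\infty$ along a subsequence.

d) *The fluctuations are bounded.* In this step $H^N$ denotes the $L^2$-Sobolev space on $X^\circ$. The operator $K$ is bounded from $L^2$ into $H^{4d}$, and $S^tu_\theta=u_\theta-K\sum_{j<t}S^ju_\theta$. So $\|S^tu_\theta\|_{H^{4d}}\le C(1+t)$. By (12), $\|S^tu_\theta\|\le C(1+t)^{-1/3}$. Interpolation gives

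$$\|S^tu_\theta\|_{H^d}\le C\|S^tu_\theta\|^{3/4}\,\|S^tu_\theta\|_{H^{4d}}^{1/4}\le C.$$

Now (3), (4), and orthogonality in $H^d$ yield $\mathbb E\|f_n-T_nf\|_{H^d}^2\le C\|f\|^2$. Since $H^d$ embeds in $C(X)$, Fatou's lemma shows that $\max_X|f_n-T_nf|$ almost surely has a finite lower limit along the subsequence from c). The theorem follows. ∎

## V. Discussion and Conclusion

For piecewise analytic activations with a break and admissible sampling, the $L^2$ conclusion of [1] improves to almost everywhere convergence in the interior for every square-integrable target. If the activation is continuous, it improves to locally uniform convergence for every continuous target. The output weights are still computed once, by (2). For example, ReLU nodes with standard Gaussian parameters on a ball reproduce any continuous function uniformly on every smaller ball, with probability one.

The reason is the decomposition (8). Up to terms that vanish almost surely, a network with $n$ nodes averages the target over distances of order $n^{-1/r}$.

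The hypotheses are narrower than those stated in [1]. Section IV shows that some narrowing is necessary, because both threshold and sine nodes can fail in the uniform norm. We have not settled the logistic sigmoid, which has no break and is not entire. Nonsmooth sampling densities and the behavior on the boundary of $X$ also remain open. As in the main theorem of [1], the inner products are exact, and their estimation from a finite training set is a separate question.

## References

[1] G.-B. Huang, L. Chen, and C.-K. Siew, "Universal approximation using incremental constructive feedforward networks with random hidden nodes," *IEEE Trans. Neural Netw.*, vol. 17, pp. 879–892, 2006.

[2] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Netw.*, vol. 4, pp. 251–257, 1991.

[3] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Netw.*, vol. 6, pp. 861–867, 1993.

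[4] S. Kwapień and J. Mycielski, "On the Kaczmarz algorithm of approximation in infinite-dimensional spaces," *Studia Math.*, vol. 148, pp. 75–86, 2001; erratum, vol. 176, p. 93, 2006.

[5] R. Berthier, F. Bach, and P. Gaillard, "Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model," in *Proc. NeurIPS*, 2020.

[6] M. Dereziński and X. Dong, "How AI settled the complexity of the oldest SGD algorithm," arXiv:2606.29593, 2026.

[7] A. Rahimi and B. Recht, "Uniform approximation of functions with random bases," in *Proc. Allerton Conf.*, 2008.

[8] L. Gonon, "Random feature neural networks learn Black–Scholes type PDEs without curse of dimensionality," *J. Mach. Learn. Res.*, vol. 24, 2023.

[9] E. M. Stein, *Harmonic Analysis*. Princeton Univ. Press, 1993.

[10] R. T. Seeley, "Complex powers of an elliptic operator," *Proc. Sympos. Pure Math.*, vol. 10, pp. 288–307, 1967.

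[11] R. S. Strichartz, "A functional calculus for elliptic pseudo-differential operators," *Amer. J. Math.*, vol. 94, pp. 711–722, 1972.

[12] M. E. Taylor, *Pseudodifferential Operators*. Princeton Univ. Press, 1981.

[13] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, pp. 1679–1706, 1994.

[14] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton Univ. Press, 1971.

[15] P. Tarrès and Y. Yao, "Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *J. Mach. Learn. Res.*, vol. 18, 2017.

[17] E. T. Quinto, "The dependence of the generalized Radon transform on defining measures," *Trans. Amer. Math. Soc.*, vol. 257, pp. 331–346, 1980.

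[18] B. W. Silverman, "Spline smoothing: The equivalent variable kernel method," *Ann. Statist.*, vol. 12, pp. 898–916, 1984.

[19] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *J. Fourier Anal. Appl.*, vol. 15, pp. 262–278, 2009.

[20] A. A. Privalov, "Growth of the degrees of polynomial bases and approximation of trigonometric projectors," *Math. Notes*, vol. 42, 1987.
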